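# Rank Task Modeling: A Sharp Bound on Higher-Order Transfer Caused by the Loss Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Task modeling fits a linear function to the losses obtained by training a target task with random subsets of $k$ source tasks. We ask how much of its error can be caused by the scale of the loss alone. Suppose the loss is an unknown strictly monotone function of a sum of task effects and independent noise. The linear fit to the raw losses can then have vanishing Spearman correlation. We prove that once losses are replaced by their ranks, at most one quarter of the variance is left to task interactions, and that one quarter is optimal. This follows from a general inequality: for arbitrary independent real random variables, main effects account for at least $3/4$ of the variance of the rank of their sum. The bound is exact for independent, stratified and with-replacement sampling of tasks. For uniform subsets of a fixed size, it holds up to an error that vanishes as $k$ grows. It yields a test, using $O(\sqrt k)$ training runs, for higher-order transfer that no rescaling can remove, and a ceiling on the Spearman correlation of every linear task model.

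## 1 Introduction

When a linear task model fits poorly, do the source tasks interact, or was the loss recorded on the wrong scale? Task modeling [1, 2] samples subsets $S$ of source tasks, evaluates the target loss $f_t(S)$, and regresses it on the indicator vector of $S$. The fit is judged by its Spearman correlation with $f_t$, and by the gap between its squared error and the variance across random seeds.

An ablation in [1] reports Spearman correlations of 0.86, 0.61 and 0.34 when performance is measured by margin, cross-entropy and accuracy. These metrics are not exact transforms of one another, but the spread suggests that scale matters a great deal.

To isolate this effect, consider tasks that do not interact at all: their effects add up, and we observe an unknown monotone function of the sum. Any nonlinearity is then an artifact of scale. Ranking the losses removes the unknown function. However, it substitutes another one, the distribution function of the sum, which can be very irregular when task effects have different magnitudes. We determine how large the remaining artifact can be.

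**Results.** Main effects carry at least $3/4$ of the variance of the rank of any sum of independent random variables (Theorem 2.1). No moment, symmetry or continuity assumption is needed. Consequently, the error of a task model fitted to ranks exceeds the seed variance by at most a quarter of the total variance (Theorem 2.2). The constant cannot be improved (Proposition 3.1), and no such bound holds for raw losses (Proposition 3.2).

Two consequences apply to arbitrary losses. One regression on ranks bounds the Spearman correlation of all linear task models (Theorem 2.3). Also, $O(\sqrt k)$ runs suffice to detect a fixed excess over one quarter, which certifies that the tasks interact on every scale (Theorem 2.4).

**Summary.** One quarter of the rank variance is the exact amount of apparent higher-order transfer that scale can produce. Section 2 states the results, Section 3 gives extremal examples, and Section 4 lists what remains open. The proofs are in Appendix A.

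### 1.1 Related work

*Surrogate Models:* Task modeling builds on datamodels [3], which are commonly evaluated by Spearman correlation [4]. Saunshi et al. [5] identify the error of a linear surrogate with the Fourier weight above degree one and estimate it from correlated runs. Zhang et al. [6] analyze linear task models by a second-order expansion and propose kernel surrogates. Both analyses fix the scale of the loss. Our bounds are uniform over scales.

*Rank Transforms:* Regression on ranks is classical [7], and ranking is known to create interactions in additive data [8]. Carlson et al. [9] use ranks to separate genetic interactions from a global nonlinearity. Theorem 2.1 gives the optimal bound on the interaction variance that ranking creates.

*Threshold Functions:* The closest earlier result is due to Gotsman and Linial [10]. Using Szarek's Khintchine inequality [11], they show that a halfspace on the uniform cube has Fourier weight at least $1/2$ in degrees zero and one. De et al. [12] improved the constant, and Fang and Wang [13] raised it to $0.551$. Apart from ties, these results cover the case where each task is included with probability $q=1/2$. There [13] gives the better fraction $0.826$ in place of $3/4$.

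Task modeling uses small $q$, where the Khintchine argument guarantees only a fraction of order $q$. Noise stability on product spaces [14] controls high degrees, but does not give the sharp weight in degree one. Theorem 2.1 extends the constant $1/2$ to the comparison of two independent copies of any independent sum, and in this generality it is optimal.

*Techniques:* We use Hájek projections [15], the block optimality condition of isotonic regression [16], and the leave-one-out identity of Stein's method [17]. The new steps are a moment inequality (Lemma A.1) and an induction that adds extreme values in small portions (Lemma A.3).

## 2 Methodology

We first define the rank of a multitask loss. We then bound the error of its linear approximation and turn the bound into two certificates.

### 2.1 Preliminaries

**Problem setup.** A *design* is a distribution of $S$ over subsets or multisets of $\{1,\dots,k\}$. Let $\mathbb 1_S$ be the vector of multiplicities. The following are *product designs*:

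- *Independent:* each task is included independently with probability $q=\alpha/k$.
- *Stratified:* the tasks are split into $\alpha$ fixed blocks, and one task is drawn independently from each.
- *With replacement:* $\alpha$ tasks are drawn independently and uniformly.

The *uniform design* of [1] draws a uniformly random subset of size $\alpha$. A *task model* is a function $g(S)=\theta_0+\theta^\top\mathbb 1_S$. The intercept is redundant when $|S|$ is fixed.

*Additivity up to scale:* The loss may depend on a random seed, drawn afresh for each run. We call it *additive up to scale* if
$$f_t(S)=\varphi\big(w^\top\mathbb 1_S+\zeta\big)$$
for some $w\in\mathbb R^k$, some strictly monotone $\varphi$, and some noise $\zeta$ independent of $S$. It is *noiseless* if $\zeta=0$.

**Notations.** Norms and inner products of random variables are in $L^2$. We write $x_+=\max(x,0)$ and $\operatorname{sgn}0=0$. The symbol $\lesssim$ hides an absolute constant. A prime denotes an independent copy.

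The *rank* of a real random variable $Z$ is
$$u_Z=\mathbb E[\operatorname{sgn}(Z-Z')\mid Z].$$
This is the percentile of $Z$, rescaled to $[-1,1]$, with ties averaged. It has mean zero, and $\|u_Z\|^2\le 1/3$ by (2) below. The Spearman correlation of $Z$ and $Y$ is $\rho(Z,Y)=\langle u_Z,u_Y\rangle/(\|u_Z\|\|u_Y\|)$.

### 2.2 Bounding the transfer that scale can create

Let $u$ be the rank of $f_t(S)$, and let $Pu$ be its orthogonal projection onto the task models. Then
$$\min_g\ \mathbb E\,(u-g(S))^2=\mathbb E\operatorname{Var}(u\mid S)+\Delta,\qquad \Delta:=\big\|\mathbb E[u\mid S]-Pu\big\|^2 .$$
Thus $\Delta$ is the gap between squared error and seed variance examined in [1], computed on ranks. It is unchanged by strictly monotone transformations of the loss.

*Theory.* Our main result is the following inequality.

**Theorem 2.1.** *Let $X_1,\dots,X_d$ be independent real random variables. Let $Z=\sum_jX_j$ and $\tau=\Pr[Z=Z']$. Then*
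$$\sum_{j=1}^d\big\|\mathbb E[u_Z\mid X_j]\big\|^2\ \ge\ \frac{1-\tau^2}{4}\ \ge\ \frac34\,\|u_Z\|^2. \tag{1}$$

The sum $Z$ may be almost uncorrelated with its own rank, because rare large values can dominate its variance. The proof therefore correlates the rank with a nonnegative combination of nested truncations of $Z$. Optimality of the combination gives a lower bound on its slope at the largest scale. A moment inequality shows that this slope is large enough to carry the bound to the next scale.

**Theorem 2.2.** *Suppose the loss is additive up to scale.*

*(i) Under any product design, $\Delta\le\frac14\|u\|^2\le\frac1{12}$. In the noiseless case, $Pu$ explains at least $3/4$ of the variance of $u$.*

*(ii) Under the uniform design with $\alpha\le k/2$,*
$$\Delta-\tfrac14\|u\|^2\ \lesssim\ \min\big(\alpha k^{-1/2},\ \alpha^{-1/12}\big)\ \le\ k^{-1/26}.$$

*Remark.* Part (ii) is uniform in $w$, $\varphi$ and $\zeta$, but it is informative only for large $k$. The stratified design also selects exactly $\alpha$ distinct tasks, and it has no error term.

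### 2.3 Certifying higher-order transfer

We now drop the additivity assumption. Maximizing Spearman correlation over task models is a discontinuous problem, but one regression bounds its value.

**Theorem 2.3.** *Fix a product design and any nonconstant loss. Let $R=\|Pu\|/\|u\|$.*

*(i) If $R\le\sqrt3/2$, then every nonconstant task model $g$ satisfies*
$$\rho(f_t,g)\le\tfrac12\big(\sqrt3\,R+\sqrt{1-R^2}\big).$$

*(ii) If the loss is noiseless and additive up to scale, and two independent runs tie with probability $\tau<1/\sqrt3$, then $\rho(f_t,Pu)\ge(1-3\tau^2)/2$.*

For example, if the regression on ranks explains a quarter of the variance, then no task model, however it is fitted, has Spearman correlation above $\sqrt3/2$.

Next we estimate $\Delta$. Let $e(S)$ be a vector whose entries form an orthonormal basis of the mean-zero task models. It depends only on the design and has at most $k$ entries.

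**Algorithm 1: Testing for transfer that no rescaling removes**

*Require:* A design, a batch size $n\ge2$, and a tolerance $\varepsilon>0$.

1. Train on $n$ sampled subsets and compute
$$\hat c=\frac1{n(n-1)}\sum_{i\ne j}\operatorname{sgn}\big(f_t(S_i)-f_t(S_j)\big)\,e(S_i).$$
Repeat on a new batch to obtain $\hat c'$.
2. Sample $S,S',S''$. Train twice on $S$, obtaining losses $f_1,f_2$, and once on each of $S',S''$. Let $\hat A$ be the average of $\operatorname{sgn}(f_1-f_t(S'))\operatorname{sgn}(f_2-f_t(S''))$ over $n$ independent repetitions.
3. Report an interaction if $\hat\Delta:=\hat A-\hat c^\top\hat c'$ exceeds $1/12+\varepsilon$.

**Theorem 2.4.** *For any design and any loss, the model $\hat g=\hat c^\top e$ satisfies $\mathbb E\|\hat g-Pu\|^2\le k/n$. Moreover, $\hat\Delta$ has mean $\Delta$ and variance at most $2/n+k/n^2$.*

*Under a product design, $n=O(\sqrt k/\varepsilon+1/\varepsilon^2)$ therefore suffices for the following. If the loss is additive up to scale, Algorithm 1 reports an interaction with probability at most $0.01$. If $\Delta\ge1/12+2\varepsilon$, it does so with probability at least $0.99$.*

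*Remark.* Estimating explained variance from about $\sqrt k$ samples is a known idea [18]. Our contribution is the threshold $1/12$, which is the smallest one valid for all product designs.

## 3 Examples

We address two questions by calculation rather than experiment. (i) Is one quarter optimal? (ii) Is ranking needed? Both are answered by the weights $w_i=2^i$, for which each task outweighs all weaker tasks together.

### 3.1 Tightness of the constant

**Proposition 3.1.** *Let $f_t(S)=w^\top\mathbb 1_S$ with $w_i=2^i$.*

*(i) Under the independent design, $\|Pu\|^2/\|u\|^2\to3/4$ as $q\to0$ and $\alpha\to\infty$.*

*(ii) Under the with-replacement or uniform design, with $\alpha$ fixed and $k\to\infty$, $\|Pu\|^2/\|u\|^2\to3\alpha/(4\alpha-1)$.*

*In both cases $\|u\|^2\to1/3$.*

Thus the constants in Theorems 2.1 and 2.2 are optimal. At the subset size $\alpha=5$ used in [1], the limit in (ii) is $15/19\approx0.79$, already close to $3/4$.

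### 3.2 Ablation of the rank transform

**Proposition 3.2.** *Let $f_t(S)=\exp(-w^\top\mathbb 1_S)$ with $w_i=2^i$, under the independent design with $q\le1/2$. As $\alpha\to\infty$, the population least-squares task model for the raw loss explains an $e^{-\Omega(\alpha)}$ fraction of its variance. Its Spearman correlation with $f_t$ is $O(\alpha^{-1/2})$.*

This loss is bounded, and it is the exponential loss of an exactly additive margin. On the same instance, regression on ranks explains at least $3/4$ of the rank variance and has Spearman correlation at least $1/2-o(1)$.

## 4 Conclusion

A change of scale can make non-interacting tasks look almost entirely nonlinear. On ranks it can account for a quarter of the variance and no more, so any excess is evidence of interaction on every scale. We have not determined whether the error term in Theorem 2.2(ii) can be removed, or whether $3/4$ can be replaced by $3d/(4d-1)$ for every fixed number $d$ of summands.

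## A Proofs

**Preliminary facts.** Given three real numbers, sum $\operatorname{sgn}(z-z')\operatorname{sgn}(z-z'')$ over the three choices of $z$. The result is $1$ unless all three numbers are equal, in which case it is $0$. By exchangeability and Jensen's inequality, with $\tau=\Pr[Z=Z']$,
$$3\|u_Z\|^2=1-\Pr[Z=Z'=Z'']\le1-\tau^2. \tag{2}$$

We also use the following case of Esseen's concentration inequality [19], though not for Theorem 2.1. If $x_i$ are independent Bernoulli($q$) variables with $q\le1/2$, and $I$ is a closed interval of length $h>0$, then
$$\Pr\Big[\sum_iw_ix_i\in I\Big]\lesssim\Big(q\sum_i\min(1,w_i^2/h^2)\Big)^{-1/2}. \tag{3}$$

### A.1 Proof of Theorem 2.1

We begin with an inequality for bounded variables.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_d$ be independent mean-zero variables in $[-1,1]$, not all zero. Put*
$$U=\sum_{j\ge2}(\xi_j-\xi_j'),\qquad Y=\xi_1-\xi_1'+U,$$
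$$m=\mathbb E|Y|,\qquad v=\mathbb EY^2,\qquad s=\mathbb E\xi_1^2,\qquad r=\mathbb E|1-\xi_1'+U|.$$
*Then $z=\min(1,m/v)$ satisfies $2zr-z^2+sz^2\ge1$.*

*Proof.* Let $V=\xi_1+U$ and $\eta=2\,\mathbb E(V-1)_+/m$. Since $U$ is symmetric and $\mathbb EV=0$,
$$r=\mathbb E|1-V|=1+\eta m.$$
Jensen's inequality gives $2\,\mathbb EV_+=\mathbb E|V|\le m$, so $0\le\eta\le1$.

If $v\le m$, then $z=1$ and the claim follows from $r\ge1$. Otherwise put $\ell=v/m-1>0$. After multiplication by $(v/m)^2$, the claim becomes
$$\ell^2\le s+2\eta v. \tag{4}$$

*Step 1: an upper bound on $\ell$.* For $0\le x\le1$ and $|\xi|\le1$,
$$(x+\xi)_+(x+\xi-1)\le x\xi(x+\xi). \tag{5}$$
If $x+\xi\ge0$, this follows from $(1-x)(1-\xi)\ge0$. Otherwise the left side is zero and the right side is nonnegative.

It follows that for every real $x$,
$$\mathbb E\big[(x-\xi_1')_+(x-\xi_1'-1)\big]\le x(x-1)_++s\min(x_+,1).$$
Indeed, the left side is nonpositive for $x\le0$, equality holds for $x\ge1$, and (5) covers the remaining range.

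Since $Y=V-\xi_1'$ is symmetric, $v-m=2\,\mathbb E[Y_+(Y-1)]$. Also $2\,\mathbb E\min(V_+,1)=\mathbb E|V|-\eta m\le(1-\eta)m$. Therefore
$$v-m\le2\,\mathbb E[V(V-1)_+]+s(1-\eta)m.$$
If $\eta=0$, then $\ell\le s\le1$ and (4) holds. Otherwise let $Q$ be the probability measure with density proportional to $(V-1)_+$, and let $y=\mathbb E_QV$. The last display says that
$$\ell\le\eta y+(1-\eta)s. \tag{6}$$

*Step 2: two lower bounds on $v$.* Let $h(x)=x(x-1)_+$. For real $x$ and $|\xi|\le1$,
$$\xi\big(h(x+\xi)-h(x)\big)\le\xi^2\big[(1+\xi)x_++(1-\xi)(x-1)_+\big]. \tag{7}$$
There are three cases.

- For $x\le0$, both sides vanish.
- For $0<x<1$, the left side vanishes unless $\xi>1-x$. In that case (5) gives $h(x+\xi)\le x\xi(1+\xi)$.
- For $x\ge1$, equality holds if $h$ is replaced by the polynomial $x(x-1)$. This replacement matters only if $0\le x+\xi<1$. Then $\xi<0$, and the replacement can only increase the left side.

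Let $G$ be any finite sum of independent mean-zero variables $\gamma_i\in[-1,1]$, and let $c$ be real. By independence,
$$\mathbb E[Gh(G-c)]=\sum_i\mathbb E\big[\gamma_i\big(h(G-c)-h(G-\gamma_i-c)\big)\big].$$
Apply (7) with $x=G-\gamma_i-c$. The coefficients $\mathbb E\gamma_i^2\pm\mathbb E\gamma_i^3$ are nonnegative, so Jensen's inequality lets us replace $G-\gamma_i$ by $G$ in the resulting bound. Second and third moments of independent mean-zero variables add, and we obtain
$$\mathbb E[Gh(G-c)]\le(\mathbb EG^2+\mathbb EG^3)\,\mathbb E(G-c)_++(\mathbb EG^2-\mathbb EG^3)\,\mathbb E(G-c-1)_+. \tag{8}$$

First take $G=V$ and $c=0$. Here $\mathbb EV^2=v-s$ and $\mathbb EV^3=\mathbb E\xi_1^3\le s$. Hence
$$\eta m\,y^2\le\eta m\,\mathbb E_QV^2=2\,\mathbb E[Vh(V)]\le(v-s)(\mathbb E|V|+\eta m)+s(\mathbb E|V|-\eta m).$$
Using $\mathbb E|V|\le m$, we get
$$(1+\eta)v\ge\eta y^2+2s\eta. \tag{9}$$

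Next condition on $\xi_1$, and take $G=U$ and $c=1-\xi_1\ge0$. Then $U-c=V-1$, $\mathbb EU^2=v-2s$ and $\mathbb EU^3=0$. Since $c\ge0$ and $h\ge0$,
$$Uh(V-1)\ge(V-1)h(V-1)\ge(V-1)_+(V-1)(V-2).$$
Averaging (8) over $\xi_1$, and using $(V-2)_+\le(V-1)_+$, gives $\mathbb E_Q[(V-1)(V-2)]\le2(v-2s)$. By Jensen's inequality,
$$2v\ge4s+(y-1)(y-2). \tag{10}$$

*Step 3: combining the bounds.* Suppose first that $s\le1/2$ or $\eta\ge1/3$. In either case $2s(1-\eta^2)\le1+\eta+4\eta^2$. Apply Cauchy–Schwarz to (6) with weights $(1\pm\eta)/2$, and then use (9):
$$\ell^2\le\frac{2\eta^2y^2}{1+\eta}+2(1-\eta)s^2\le2\eta v+s\,\frac{2s(1-\eta^2)-4\eta^2}{1+\eta}\le2\eta v+s.$$

Now suppose that $1/2\le s\le1$ and $\eta\le1/3$. By (6) and (10), it suffices to show that
$$F(s):=\big(\eta y+(1-\eta)s\big)^2-s-\eta\big(4s+(y-1)(y-2)\big)\le0.$$
For fixed $\eta$ and $y$, the function $F$ is convex, so we check the endpoints. Let $J(x)=(1-\eta)x^2-3x$, and note that $J(x)\ge\frac23x^2-3x\ge-\frac{27}8$. Expanding gives
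$$F(1)=-\eta\big(J(y-1)+4\big)\le0,$$
$$F(\tfrac12)=-\tfrac14-\eta\big(J(y-\tfrac12)+\tfrac{11}4\big)\le-\tfrac14+\tfrac5{24}<0.$$
This proves (4). □

**Nested boxes.** Assume for now that every $X_j$ takes finitely many values, and fix a large integer $N$. Among the atoms of all coordinates, choose one that is farthest from the mean of its coordinate. If this distance is positive, split the atom into $N$ equal portions and delete them one at a time, renormalizing after each deletion. Repeat until every coordinate is constant.

Consider one deletion. Let $p$ be the mass of the portion just before it is deleted, and write its distance from the mean as $(1-p)a$. The deletion moves the mean away from it by $pa$. Hence:

> $(\ast)$ After the deletion, the deleted value is at distance $a$ from the mean of its coordinate, and every remaining atom of every coordinate is within $a$ of its own mean.

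In particular, the remaining portions of the same atom are still farthest, so $(\ast)$ holds at every deletion. One atom of each coordinate is never touched. Thus there are $n=O(N)$ deletions, each with $p=O(1/N)$, where the constants depend only on the original laws.

Regard the portions as distinct points of the coordinate sample spaces. Reversing the deletions gives product sets $B_0\subset B_1\subset\dots\subset B_n$. The box $B_0$ is a single point, $B_n$ is the whole space, and each step adds one point to one side.

Let $\mathbb E_t$ denote expectation over independent $\omega,\omega'$, each conditioned to lie in $B_t$. Put $T=Z(\omega)-Z(\omega')$ and $\mathcal E_i=\{\omega,\omega'\in B_i\}$. Define the centered truncations
$$\psi_{i,j}=(X_j-\mathbb E_iX_j)\,\mathbf 1\{\omega_j\text{ lies in side }j\text{ of }B_i\},\qquad\psi_i=\sum_j\psi_{i,j},\qquad\delta_i=\psi_i-\psi_{i-1}.$$
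Here $\psi_0=0$, and $\delta_i$ depends only on the coordinate enlarged at step $i$.

Under $\mathbb E_t$, the functions $\delta_1,\dots,\delta_t$ have mean zero and are orthogonal. For different coordinates this follows from independence. Within one coordinate, a later increment is constant on the support of an earlier one.

For $1\le i\le t$, set
$$M_t(i)=\mathbb E_t\big[|T|\,\mathbf 1_{\mathcal E_i\setminus\mathcal E_{i-1}}\big],\qquad D_t(i)=2\,\mathbb E_t\delta_i^2>0,$$
$$W_t=\max_{\lambda_1\ge\dots\ge\lambda_t\ge0}\ \sum_{i=1}^t\big(2\lambda_iM_t(i)-\lambda_i^2D_t(i)\big),\qquad W_0=0. \tag{11}$$

**Lemma A.2.** *Let $H=\sum_j\mathbb E[u_Z\mid X_j]$. Then $W_n\le2\|H\|^2$.*

*Proof.* Fix $i$ and let $G=\psi_i(\omega)-\psi_i(\omega')$. Condition on which of the $2d$ coordinates of $(\omega,\omega')$ lie outside the sides of $B_i$, and on the values of those coordinates. Then $G$ has mean zero and $T=G+c$ for a constant $c$.

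The conditional mean of $G\operatorname{sgn}T$ therefore equals that of $G(\operatorname{sgn}(G+c)-\operatorname{sgn}c)$, which is nonnegative. On $\mathcal E_i$ we have $T=G$. Hence
$$2\langle u_Z,\psi_i\rangle=\mathbb E[G\operatorname{sgn}T]\ge\mathbb E[|T|\mathbf 1_{\mathcal E_i}].$$

For a feasible $\lambda$, put $\chi=\sum_i\lambda_i\delta_i=\sum_i(\lambda_i-\lambda_{i+1})\psi_i$, with $\lambda_{n+1}=0$. The coefficients in the second sum are nonnegative, so $2\langle u_Z,\chi\rangle\ge\sum_i\lambda_iM_n(i)$. Orthogonality gives $2\|\chi\|^2=\sum_i\lambda_i^2D_n(i)$.

Since $\chi$ is a sum of functions of single coordinates, $\langle u_Z,\chi\rangle=\langle H,\chi\rangle$. The objective in (11) is thus at most $4\langle H,\chi\rangle-2\|\chi\|^2\le2\|H\|^2$. □

**Lemma A.3.** *Let $p=1-\Pr[B_t]/\Pr[B_{t+1}]$. Then $W_{t+1}\ge(1-4p)W_t+2p(1-p)$.*

*Proof.* Relabel so that the new point belongs to coordinate 1. Negating all variables if necessary, assume its value is $\mathbb E_tX_1+a$ with $a>0$. The function $\delta_{t+1}$ equals $(1-p)a$ at the new point and $-pa$ at the old ones. So
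$$D_{t+1}(t+1)=2p(1-p)a^2.$$
If $t=0$, then $M_1(1)=2p(1-p)a$, and $\lambda_1=1/a$ proves the claim. Now let $t\ge1$, and let $\lambda$ attain $W_t$.

*Step 1: optimality conditions.* Rescaling $\lambda$ preserves feasibility, so
$$\sum_i\lambda_iM_t(i)=\sum_i\lambda_i^2D_t(i)=W_t. \tag{12}$$
Let $b\ge0$ be the least index with $\lambda_{b+1}=\dots=\lambda_t$. A small common increase of these entries is also feasible, so
$$\sum_{i>b}M_t(i)\le\lambda_t\sum_{i>b}D_t(i). \tag{13}$$

*Step 2: a lower bound on the last slope.* Work under $\mathbb E_t$ and put $\xi_j=(\psi_{t,j}-\psi_{b,j})/a$. Let $\mathcal G$ be the $\sigma$-field that observes each coordinate of $\omega$ and $\omega'$ after merging the corresponding side of $B_b$ into one point. Then
$$a\xi_j=\mathbb E_t[X_j-\mathbb E_tX_j\mid\mathcal G].$$
The $\xi_j$ are independent and have mean zero, and $|\xi_j|\le1$ by $(\ast)$. Define $Y,m,v,s,r,z$ as in Lemma A.1.

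Orthogonality gives $a^2v=\sum_{i>b}D_t(i)>0$. The steps that enlarged coordinate 1 contribute $2a^2s$ to this sum. Moreover, $aY=\mathbb E_t[T\mid\mathcal G]$, and $Y$ vanishes on the event $\mathcal E_b\in\mathcal G$. Jensen's inequality gives $am\le\sum_{i>b}M_t(i)$. By (13),
$$a\lambda_t\ge m/v\ge z.$$
We may therefore append $\lambda_{t+1}=z/a$ and remain feasible.

*Step 3: evaluating the new objective.* For $i\le t$ we have $M_{t+1}(i)=(1-p)^2M_t(i)$. We also have $D_{t+1}(i)=(1-p)D_t(i)$ if step $i$ enlarged coordinate 1, and $D_{t+1}(i)=D_t(i)$ otherwise. By (12) and Step 2,
$$\sum_{i\le t}\lambda_i^2D_{t+1}(i)\le W_t-2pa^2s\lambda_t^2\le W_t-2psz^2.$$

Under $\mathbb E_{t+1}$, exactly one of $\omega_1,\omega_1'$ is the new point with probability $2p(1-p)$. If it is $\omega_1$, then
$$T=a-(X_1'-\mathbb E_tX_1)+\sum_{j\ge2}(X_j-X_j').$$
Merging the sides of $B_b$ as before and applying Jensen's inequality shows that $|T|$ has conditional mean at least $ar$. The other case is symmetric. Hence $M_{t+1}(t+1)\ge2p(1-p)ar$. Altogether,
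$$W_{t+1}\ge\big(2(1-p)^2-1\big)W_t+2psz^2+2p(1-p)(2zr-z^2).$$
Since $W_t\ge0$, the right side is at least $(1-4p)W_t+2p(1-p)(2zr-z^2+sz^2)$. Lemma A.1 completes the proof. □

*Proof of Theorem 2.1.* Let $p_t$ be the value of $p$ in the step from $B_t$ to $B_{t+1}$. Lemma A.3 can be written as
$$1-2W_{t+1}\le(1-4p_t)(1-2W_t)+4p_t^2.$$
Take $N$ so large that every $p_t\le1/4$. Iterating, and using $1-4p\le(1-p)^4$, gives
$$1-2W_n\le\prod_t(1-p_t)^4+4\sum_tp_t^2=\Pr[B_0]^4+O(1/N).$$
Since $\Pr[B_0]^2\le\tau$, Lemma A.2 gives $\|H\|^2\ge(1-\tau^2)/4$ as $N\to\infty$. The terms of $H$ are orthogonal, so this is the first inequality of (1) for finitely supported variables.

For general laws, enumerate the atoms of each $X_j$. Let $X_j^{(L)}=X_j$ on the first $L$ atoms. Elsewhere, clip $X_j$ to $[-L,L]$ and round it to a multiple of $1/L$. Let $Z^{(L)}=\sum_jX_j^{(L)}$.

Almost surely on $\{Z=Z'\}$, all $2d$ variables are at atoms, because given the others, each has only one value that produces a tie. Hence $\operatorname{sgn}(Z^{(L)}-Z'^{(L)})\to\operatorname{sgn}(Z-Z')$ almost surely, both on and off this event. The tie probabilities converge, and the ranks and their conditional expectations converge in $L^2$. So the first inequality passes to the limit. The second follows from (2). □

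### A.2 Proof of Theorem 2.2

*Part (i).* We may take $\varphi$ to be the identity, since this changes $u$ at most by a sign. Let $X_0=\zeta$, and let $X_j$ for $j\ge1$ be the weight contributed by the $j$-th independent choice of the design. Put $h_j=\mathbb E[u\mid X_j]$.

The function $g=\sum_{j\ge1}h_j$ is a task model in each product design. Under independent sampling, $h_j$ is affine in one indicator. Under stratified sampling, it is linear in the indicators of block $j$. Under sampling with replacement, it is the same function of each draw.

By Theorem 2.1, $\|u-h_0-g\|^2\le\|u\|^2/4$. The conditional expectation of this residual given $S$ is $\mathbb E[u\mid S]-g$. Therefore $\Delta\le\|u\|^2/4$.

*Part (ii).* Adding a constant to all weights does not change $u$ under the uniform design, so we are free to do so. Couple $S$ with a sample $\tilde S$ from a product design, in a way that is invariant under permutations of the tasks and independent of $\zeta$. Let $\tilde u$ be the rank of $w^\top\mathbb 1_{\tilde S}+\zeta$, and put $\delta=\|u-\tilde u\|$.

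By invariance, $\mathbb E[\mathbb 1_{\tilde S}(i)\mid S]$ depends only on whether $i\in S$. So a unit-norm function $F(S)$ that is orthogonal to all task models in $S$ is also orthogonal to all task models in $\tilde S$. Part (i) gives
$$\langle F,u\rangle\le\big\langle F,\mathbb E[\tilde u\mid\tilde S]\big\rangle+\delta\le\tfrac12\|\tilde u\|+\delta\le\tfrac12\|u\|+\tfrac32\delta.$$
Maximizing over $F$ and squaring yields $\Delta-\|u\|^2/4\lesssim\delta$.

Take an independent copy of $(S,\tilde S,\zeta)$. Let $T=w^\top(\mathbb 1_S-\mathbb 1_{S'})+\zeta-\zeta'$, and define $\tilde T$ likewise. Jensen's inequality gives $\delta^2\le4\Pr[\operatorname{sgn}T\ne\operatorname{sgn}\tilde T]$. We bound this probability for two couplings.

*First coupling.* Draw $\tilde S$ with replacement. Let $S=\tilde S$ if the draws are distinct, and draw $S$ afresh otherwise. Then $\Pr[T\ne\tilde T]\le\alpha^2/k$, so $\delta\le2\alpha k^{-1/2}$.

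*Second coupling.* We may assume $\alpha\ge64$. Following Hájek [20], give the tasks independent uniform labels in $[0,1]$. Let $S$ contain the $\alpha$ smallest labels, and let $\tilde S$ contain those below $q=\alpha/k$. One set contains the other. Given $|\tilde S|$, their difference is a uniform subset, and its expected size is at most $\sqrt\alpha$.

Let $L=\lceil k\alpha^{-2/3}\rceil$. Let $K$ be the set of tasks left after discarding the $L$ largest and $L$ smallest weights. Shift the weights so that $\sum_{i\in K}w_i=0$, and put
$$\sigma^2=q\sum_{i\in K}w_i^2,\qquad h=\sigma\alpha^{-1/6}.$$
The set $S\triangle\tilde S$ contains a discarded task with probability at most $2L\sqrt\alpha/k\le4\alpha^{-1/6}$. By the variance formula for sampling without replacement, the total weight of $(S\triangle\tilde S)\cap K$ has second moment at most $\sigma^2/\sqrt\alpha$. Chebyshev's inequality now shows that $|T-\tilde T|\le2h$, except with probability $10\alpha^{-1/6}$.

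Outside this exceptional event the signs agree if $h=0$. If $h>0$, they can differ only when $|\tilde T|\le2h$. We claim that then
$$q\sum_i\min(1,w_i^2/h^2)\ge\alpha^{1/3}.$$
If some $i\in K$ has $|w_i|\ge h$, then so do $L$ discarded tasks, and $qL\ge\alpha^{1/3}$. Otherwise the tasks in $K$ contribute $\sigma^2/h^2=\alpha^{1/3}$.

Condition on $\tilde S',\zeta,\zeta'$ and apply (3) to four intervals of length $h$. This gives $\Pr[|\tilde T|\le2h]\lesssim\alpha^{-1/6}$, and so $\delta\lesssim\alpha^{-1/12}$. Finally, the two bounds cross at $\alpha=k^{6/13}$, where both equal $k^{-1/26}$. □

### A.3 Proofs of Theorems 2.3 and 2.4

*Proof of Theorem 2.3.* For (i), Theorem 2.2 applied to $g$ gives $R_g:=\|Pu_g\|/\|u_g\|\ge\sqrt3/2$. Split each rank into its projection and residual. Cauchy–Schwarz gives
$$\rho(f_t,g)\le RR_g+\sqrt{1-R^2}\sqrt{1-R_g^2}=\cos(\arccos R-\arccos R_g).$$
When $R\le\sqrt3/2$, this is largest at $R_g=\sqrt3/2$.

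For (ii), let $g=Pu$. Then
$$2\langle u_g,g\rangle=\mathbb E|g-g'|\ge\mathbb E[(g-g')\operatorname{sgn}(f_t-f_t')]=2\langle u,g\rangle=2\|g\|^2.$$
Thus $\langle u+u_g,g\rangle\ge2\|g\|^2$, and so $\|u+u_g\|\ge2\|g\|$. Both ranks have squared norm at most $1/3$, which gives $3\langle u,u_g\rangle\ge6\|g\|^2-1$.

The sum of the main effects is a task model, so $\|g\|^2\ge(1-\tau^2)/4$ by (1). Hence $\langle u,u_g\rangle>0$ and $\rho(f_t,g)\ge3\langle u,u_g\rangle\ge(1-3\tau^2)/2$. □

*Proof of Theorem 2.4.* The vector $\hat c$ is a U-statistic with kernel $\frac12\operatorname{sgn}(f_t-f_t')(e(S)-e(S'))$. Its mean is $c=\mathbb E[u\,e(S)]$, and $Pu=c^\top e$.

In any unit direction the kernel has second moment at most $1/2$. The variance of an order-two U-statistic is at most $2/n$ times that of its kernel [21]. Thus $\Sigma=\operatorname{Cov}(\hat c)\preceq\mathrm{Id}/n$, and $\mathbb E\|\hat g-Pu\|^2=\operatorname{tr}\Sigma\le k/n$.

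The product $\hat c^\top\hat c'$ has mean $\|Pu\|^2$ and variance $2c^\top\Sigma c+\operatorname{tr}\Sigma^2\le2/(3n)+k/n^2$. Independently, $\hat A$ has mean $\|\mathbb E[u\mid S]\|^2$ and variance at most $1/n$. The difference of these means is $\Delta$. The claims about the test follow from Chebyshev's inequality and Theorem 2.2(i). □

### A.4 Proofs of Propositions 3.1 and 3.2

Write $x=\mathbb 1_S$. For the independent design, let $p=2q(1-q)$.

*Proof of Proposition 3.1.* Two sets are ordered by the largest task on which they differ. Under the independent design, changing $x_i$ matters only if $x$ and $x'$ agree above $i$. In that case it changes the expected sign by 1. So
$$\mathbb E[u\mid x_i=1]-\mathbb E[u\mid x_i=0]=(1-p)^{k-i}, \tag{14}$$
$$\|Pu\|^2=\frac p2\sum_{i=1}^k(1-p)^{2(k-i)}=\frac{1-(1-p)^{2k}}{4-2p}\to\frac14.$$
The tie probability $(1-p)^k$ tends to zero, so $\|u\|^2\to1/3$ by (2). This proves (i).

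With replacement, write the draws as $\lceil kU_j\rceil$ for independent uniform $U_j\in[0,1]$. With probability tending to one, the $2\alpha$ draws of two samples are distinct, and the largest decides the comparison. Hence $u\to2(\max_jU_j)^\alpha-1$ in $L^2$. The limit has variance $1/3$, and its conditional mean given $U_1=y$ is
$$\frac{2\alpha y^{2\alpha-1}-1}{2\alpha-1}.$$
The square of this function integrates to $1/(4\alpha-1)$. Thus $\|Pu\|^2\to\alpha/(4\alpha-1)$.

Under the uniform design, the covariance of $x$ is $\frac{\alpha(k-\alpha)}{k(k-1)}$ times the identity on sum-zero vectors. Therefore
$$\|Pu\|^2=\frac{\alpha(k-1)}{k(k-\alpha)}\sum_i\mathbb E[u\mid i\in S]^2.$$
Each conditional mean is within $O(\alpha^2/k)$ of the with-replacement mean given that the first draw is $i$. Ties again have vanishing probability, so the limits are the same. □

*Proof of Proposition 3.2.* Let $\epsilon_i=\exp(-2^i)\le e^{-2}$. The loss is a product of independent factors, so its least-squares model $g$ has coefficients
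$$\theta_i=-\frac{1-\epsilon_i}{1-q+q\epsilon_i}\,\mathbb Ef_t,\qquad0.86\le\frac{|\theta_i|}{\mathbb Ef_t}\le2.$$
Put $c_i=q(1-q)\theta_i^2/(\mathbb Ef_t)^2\in[q/3,2q]$. The explained fraction of the variance is
$$\frac{\sum_ic_i}{\prod_i(1+c_i)-1}\le\frac{2\alpha}{(1+q/3)^k-1}=e^{-\Omega(\alpha)}.$$

By (3), any interval of length $2\,\mathbb Ef_t$ contains $g$ with probability $O(\alpha^{-1/2})$. Hence changing any one $x_i$ changes $u_g$ by $O(\alpha^{-1/2})$.

Reveal the coordinates one at a time. Write the martingale differences of $u$ and $u_g$ as $(x_i-q)A_i$ and $(x_i-q)C_i$, where $A_i,C_i$ depend only on previously revealed coordinates. Then $|C_i|\lesssim\alpha^{-1/2}$. Since $u$ is decreasing in every coordinate, $A_i\le0$, and (14) gives $\mathbb E|A_i|=(1-p)^{k-i}$. Therefore
$$|\langle u,u_g\rangle|\le\frac p2\sum_i\mathbb E|A_iC_i|\lesssim\alpha^{-1/2}.$$
The tie probabilities of $f_t$ and $g$ both tend to zero, so both ranks have variance tending to $1/3$. This proves the bound on $\rho(f_t,g)$. □
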